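\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\osc}{osc}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Semi-groups of stochastic gradient descent and online PCA with discrete noise: regularization and diffusion approximation at stretched exponential scales}
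\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the diffusion approximation of stochastic gradient descent (SGD) and online principal component analysis (PCA) from smooth test functions to bounded measurable ones. The noise may be discrete, state dependent and of rank one. Under a bracket condition, the algorithm with step size $\eta$ and its stochastic differential equation (SDE) are $O(\sqrt\eta)$ apart in total variation after rounding to a grid of mesh $\eta^K$, for any $K$. We identify the leading constant, and a polynomial reweighting of the SDE gives every weak order. For finitely many analytic losses satisfying a further rank condition, the mesh can be $\exp(-\eta^{-c})$, whereas $\exp(-C/\eta)$ is impossible. The estimates are uniform in time under a stability condition.
\end{abstract}

\section{Introduction}
SGD and online PCA with a constant step size $\eta$ are Markov chains with small jumps, and they are often modeled by SDEs \cite{LTE}. Feng, Li and Liu \cite[Theorem 2.2]{FLL} proved that on bounded time intervals the semigroups of SGD and of a suitable SDE differ by $O(\eta^2)$ on test functions in $C_b^6$. Later work treats unbounded time intervals for strongly convex losses \cite{FGLLL,LW}, multi-point motions \cite{GKK} and infinite dimensions \cite{CLNY}, again for smooth test functions. For rough test functions there is an obstruction. With a finite data set the iterates have atomic laws. If the losses are linear, the iterates are sums of i.i.d.\ vectors, and the number of atoms is only polynomial in $1/\eta$.

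In this paper we show that the non-commutativity of the updates removes this obstruction down to extremely small scales. Section \ref{sec:sgd} treats SGD. Theorem \ref{thm:reg} says that the discrete semigroup damps all frequencies between $\eta^{-1/2-\kappa}$ and $\eta^{-K}$, and up to $\exp(\eta^{-c})$ for analytic losses under a rank condition. The main result, Theorem \ref{thm:main}, then replaces the $C^6$ norm of the test function by its supremum norm and its mean oscillation at the corresponding scale. It gives the exact leading error in total variation, the sharp rate $\eta^{(1+s)/2}$ on $C^s$ for $0<s\le3$, and an approximation of every order. Neither convexity, nor ellipticity, nor an arithmetic condition on $\eta$ or the data is needed. The price, compared with \cite{FLL}, is that the losses are $C^\infty$, the estimates are locally uniform in the initial point and start at a positive time, and a bracket condition must hold somewhere on the gradient flow. Proposition \ref{prop:nec} shows that this condition cannot be removed. Section \ref{sec:pca} treats online PCA.

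The closest earlier results are the total variation bounds of Konakov, Mammen and Huang \cite{KMH} for Robbins--Monro schemes, and of Bally and Rey \cite{BR,Rey} for approximations of diffusions. The former assume elliptic noise with a smooth density, and the latter assume innovations whose law is locally bounded below by Lebesgue measure. Both exclude finite data sets. Berry--Esseen and Wasserstein bounds for SGD \cite{Wei,Wang} do not resolve the scales considered here. Our proof of Theorem \ref{thm:reg} combines a discrete form of H\"ormander's commutator argument \cite{Hor} with the repeated commutators of the Solovay--Kitaev algorithm \cite{DN}. Fine-scale equidistribution of this kind is known for random walks on compact groups and by Euclidean isometries \cite{Var1,Var2}, and repeated commutators of analytic maps near the identity were used by Ghys \cite{Ghys}. Lemmas \ref{lmm:sde} and \ref{lmm:exp} adapt standard methods from \cite{Bis} and \cite{TT}.

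\section{The SGD semigroup on rough test functions}\label{sec:sgd}
To cover both algorithms, we consider chains in $\bbR^d$ of the form
\begin{equation}\label{eq:chain}
x_{n+1}=F_{\xi_n}(x_n),\qquad F_\xi(x)=x+\eta g(x;\xi)+\eta^2g_1(x,\eta;\xi),
\end{equation}
where the $\xi_n\sim\nu$ are i.i.d. SGD is the case $g=-\nabla f(\cdot;\xi)$, $g_1=0$.

\begin{assumption}\label{ass:smooth}
The fields $g$ and $g_1$ are smooth in $(x,\eta)\in\bbR^d\times[0,\eta_1]$. They and each of their derivatives are bounded uniformly in $(x,\eta,\xi)$.
\end{assumption}

This is assumed throughout the section, and $\eta$ is always sufficiently small. Put
\[
b=\bbE g,\qquad V_\xi=g(\cdot;\xi)-b,\qquad \Sigma=\bbE V_\xi V_\xi^T,\qquad b_1=\bbE g_1(\cdot,0;\xi)-\tfrac12Db\,b .
\]
Let $X$ be the diffusion with generator
\begin{equation}\label{eq:L}
L=(b+\eta b_1)\cdot\nabla+\tfrac\eta2\,\Sigma:\nabla^2 .
\end{equation}
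For SGD, $b+\eta b_1=-\nabla f-\frac\eta4\nabla|\nabla f|^2$ with $f=\bbE f(\cdot;\xi)$, so this is the second order SDE of \cite{FLL}. Since $\sqrt\Sigma$ need not be smooth, we realize it as in \cite{GKK}:
\[
dX=(b+\eta b_1)(X)\,dt+\sqrt\eta\,\sigma(X)\,dW.
\]
Here $W$ is a sequence of independent Brownian motions, and the columns of $\sigma(x)$ are the coefficients of $\xi\mapsto V_\xi(x)$ in an orthonormal system of $L^2(\nu)$. All derivatives of $\sigma$ are bounded in Hilbert--Schmidt norm. We compare
\[
u^n(x)=S^n\varphi(x)=\bbE_x\varphi(x_n)\qquad\text{and}\qquad u(x,t)=\bbE_x\varphi(X_t),
\]
where $S\varphi=\bbE\,\varphi\circ F_\xi$.

\subsection{The semi-group and its regularizing property}
Write $[U,V]=DV\,U-DU\,V$ and $\ad_bV=[b,V]$. We use two sets of points.
\begin{itemize}
\item $\cG$ is the open set of $y$ such that $\sum_{j=1}^k\bbE\big[\ad_b^jV_\xi(y)\otimes\ad_b^jV_\xi(y)\big]$ is invertible for some $k$. Note that the sum starts at $j=1$.
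\item Suppose $d\ge2$ and $\nu$ has finite support. Then $\cG^\omega$ is the set of $y\in\cG$ such that $g,g_1$ are real analytic near $(x,\eta)=(y,0)$, and the matrices
\[
DU(y),\qquad U\in\operatorname{span}\{b,\ \ad_b^jV_\xi:\ j\ge0,\ \xi\in\operatorname{supp}\nu\},\quad U(y)=0,
\]
generate a Lie algebra containing the traceless matrices $\mathfrak{sl}_d$. Otherwise $\cG^\omega=\emptyset$.
\end{itemize}

Our aim is to show that $S^n$ damps $e_\theta(z)=e^{i\theta\cdot z}$. If it did not, some function of frequency about $|\theta|$ would be almost invariant under the maps $F_\xi$. Commutators of these maps produce shifts of length slightly less than $1/|\theta|$ in all directions, and this will be a contradiction.

We begin with the algebra. Let $\mathcal V$ be the support of the law of $V_\xi$ for the topology of locally uniform convergence. Its elements obey the same derivative bounds as $V_\xi$. A \emph{noise letter} is a field $V-V'$ with $V,V'\in\mathcal V$. A \emph{monomial} is an iterated bracket of $k\ge2$ letters, of which $v\ge1$ are noise letters and the others are $b$. Its \emph{range} is the interval $(v/2,k)$.

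\begin{lemma}\label{lmm:alg}
\begin{enumerate}[(i)]
\item If $y\in\cG$ and $s>1/2$, the values at $y$ of the monomials whose range contains $s$ span $\bbR^d$.
\item If $y\in\cG^\omega$ and $s\ge d^2+2$, there are finitely many monomials whose ranges contain $s$ with the following property. For every $x$ near $y$ and $A\in\mathfrak{sl}_d$, some linear combination $U$ of them, with coefficients $O(|A|)$, has $U(x)=0$ and $DU(x)=A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i). Let $\mathcal Z$ be the span of the fields $\ad_b^jU$, with $j\ge1$ and $U$ a noise letter. If $p$ annihilates their values at $y$, then $p\cdot\ad_b^jV_\xi(y)$ is a.s.\ constant with mean zero, so $p=0$. Thus $\mathcal Z$ takes every value at $y$, and it is spanned by monomials with $v=1<2s$.

Suppose a monomial $\sW(U_1,\dots,U_k)$ has length $k\le s$. Choose $Z_i\in\mathcal Z$ with $Z_i(y)=U_i(y)$. A bracket of fields vanishing at $y$ vanishes at $y$, so $\sW(U_1-Z_1,\dots,U_k-Z_k)(y)=0$. Expanding, we express $\sW(U_1,\dots,U_k)(y)$ through the values of monomials that are strictly longer and have at most $k\le s$ noise letters. After finitely many such substitutions, all lengths exceed $s$ and all monomials have $v\le\max(1,s)<2s$.

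(ii). Choose finitely many fields $U_i$ as in the definition of $\cG^\omega$ whose linear parts generate an algebra containing $\mathfrak{sl}_d$. Let $\mathfrak l_j$ be the span of the brackets of length $j$ in the $DU_i(y)$, and put $k=\lfloor s\rfloor+1$. Since $\mathfrak{sl}_d$ is perfect and brackets are traceless, $\sum_{j\ge k}\mathfrak l_j=\mathfrak{sl}_d$. The spaces $\mathfrak m_j=\mathfrak l_k+\dots+\mathfrak l_{k+j}$ satisfy $\mathfrak m_{j+1}=\mathfrak l_k+[\mathfrak l_1,\mathfrak m_j]$. They therefore increase strictly until they stabilize, and $\mathfrak m_{d^2}=\mathfrak{sl}_d$.

For $x$ near $y$, correct the $U_i$ by small multiples of $d$ fixed elements of $\mathcal Z$, so that they vanish at $x$. Their brackets of lengths $k,\dots,k+d^2$ vanish at $x$. The linear parts of these brackets are traceless and still span $\mathfrak{sl}_d$, uniformly in $x$. The brackets expand into monomials of length at least $k>s$ with at most $k+d^2<2s$ noise letters.
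\end{proof}

Let $\Phi_\ell=F_{\xi_{\ell-1}}\circ\dots\circ F_{\xi_0}$. For $\ell\eta\le T$ and every realization, the chain rule and Gr\"onwall's inequality give
\begin{equation}\label{eq:comp}
\Phi_\ell=\id+\eta\sum_{i<\ell}g(\cdot;\xi_i)+O((\ell\eta)^2)\ \text{ in each }C_b^j,\qquad |(D\Phi_\ell)^{\pm1}|\le1+C\ell\eta .
\end{equation}
The group $\bbZ\times\mathrm{Diff}(\bbR^d)$ acts on $\bbZ\times\bbR^d$ by $(\ell,\psi)(j,z)=(j+\ell,\psi(z))$. A \emph{word} is a product of elements $(1,F_\xi)^{\pm1}$. Given a nonzero $H\in L^2(\bbZ\times\bbR^d)$, set
\[
\cN(\Psi)=\|H\circ\Psi-H\|_2/\|H\|_2 .
\]
By telescoping and a change of variables, words of total length at most $1/\eta$ satisfy
\begin{equation}\label{eq:sub}
\cN(\Psi_1^{\pm1}\cdots\Psi_k^{\pm1})\le C\sum_i\cN(\Psi_i).
\end{equation}

\begin{lemma}\label{lmm:H}
Fix $a\in(0,1/4]$, $M>0$ and $0<t_1<T$. Put $m=\lceil\eta^{-1+a}\rceil$ and $\varrho_*=\eta^{a/4}$. Suppose that $t_1\le n\eta\le T$, that $\lambda=|\theta|$ lies in $[\eta^{-1/2},\exp(\eta^{-a/4})]$, and that $|S^ne_\theta(x)|>\lambda^{-M}$. Then there is $H\ne0$ supported in $\bbZ\times B(x,2\varrho_*)$ with
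\begin{gather}
\|\nabla H\|_2\ge C^{-1}\lambda\|H\|_2,\qquad\|\nabla^2H\|_2\le C\lambda^2\|H\|_2,\label{eq:freq}\\
\bbE\,\cN(\ell,\Phi_\ell)^2\le C\ell/m,\qquad1\le\ell\le m.\label{eq:inv}
\end{gather}
\end{lemma}
\begin{proof}
Let $n_0=m\lceil\log^2\lambda\rceil$, so that $n_0\eta=o(\varrho_*)$. Take a cutoff $\chi$ equal to one on $B(x,\varrho_*/2)$ and supported in $B(x,\varrho_*)$, with $|\nabla^k\chi|\le C_k\varrho_*^{-k}$. For $0\le j\le n_0$ define
\[
h_j=S^{n_0-j}(\chi S^{n-n_0}e_\theta)=\bbE\big[(\chi\circ\Phi_{n_0-j})\,e^{i\theta\cdot\Phi_{n-j}}\big].
\]
Each step moves a point by $O(\eta)$. Hence $h_j$ is supported in $B(x,2\varrho_*)$ and $h_0(x)=S^ne_\theta(x)$. Since $|\nabla h_0|\le C\lambda$, we have $\|h_0\|_2\ge\lambda^{-M'}$ for some $M'=M'(M,d)$. By \eqref{eq:comp}, $\|h_i\|_2\le2\|h_j\|_2$ for $i\le j$.

For $|\zeta|\notin[\lambda/C,C\lambda]$, the phase $\theta\cdot\Phi_{n-j}(z)-\zeta\cdot z$ has gradient at least $c(\lambda+|\zeta|)$ and higher derivatives $O(\lambda)$. As $\varrho_*^{-1}\le\lambda^{1/2}$, integration by parts gives $|\hat h_j(\zeta)|\le C_k(\lambda+|\zeta|)^{-k}$ for these $\zeta$ and every $k$. Together with $\|h_j\|_2\ge\lambda^{-M'}/2$, this shows that each $h_j$ satisfies \eqref{eq:freq}.

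We have $\|h_{n_0}\|_2\le1$ and $2^{-\log^2\lambda}=o(\lambda^{-M'})$. So there is a block $[j_0,j_0+m]$ with $\|h_{j_0+m}\|_2\le2A$, where $A=\|h_{j_0}\|_2$. On this block $A/2\le\|h_j\|_2\le4A$. Since $h_j=\bbE\,h_{j+\ell}\circ\Phi_\ell$,
\[
\bbE\|h_{j+\ell}\circ\Phi_\ell-h_j\|_2^2\le(1+C\ell\eta)\|h_{j+\ell}\|_2^2-\|h_j\|_2^2 .
\]
The sum of the right side over $j_0\le j\le j_0+m-\ell$ is at most $C\ell A^2$. Let $H(j,\cdot)=\tau_jh_j$, where $\tau_j=\min(j-j_0,j_0+m-j)_+/m$. Then $\|H\|_2^2\ge cmA^2$ and $|\tau_{j+\ell}-\tau_j|\le\ell/m$. Therefore
\[
\bbE\|H\circ(\ell,\Phi_\ell)-H\|_2^2\le C\ell A^2+Cm(\ell/m)^2A^2,
\]
which is \eqref{eq:inv}.
\end{proof}

\begin{lemma}\label{lmm:word}
Let $\sW$ be a monomial and $I$ a compact subinterval of its range. Let $a$ be small enough, and let $H$ be as in Lemma \ref{lmm:H}. For each $\delta=\eta^s$ with $s\in I$, there is a word $(0,\id+\delta U)$ of length $O(\eta^{-1+2a})$ with $\cN\le\eta^{a/3}$, such that $U\to\sW$ in $C^1_{\rm loc}$ as $\eta\to0$. If $y\in\cG^\omega$, then $U$ is holomorphic and equal to $\sW+O(\eta^a)$ on a fixed complex ball around $y$.
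\end{lemma}
\begin{proof}
Let $\sW$ have length $k$ and $v$ noise letters. Let $q$ be the largest integer with $(q^2\eta)^{k-v}(q\eta)^v\le\delta$. Then $q\sim\eta^{-(k-s)/(2k-v)}$, and $(k-s)/(2k-v)\in(0,1/2)$ because $v/2<s<k$. For small $a$ we thus have $q\ge\eta^{-2a}$ and $q^2\le\eta^{-1+2a}$.

Write $\psi\approx\id+\delta_1U$ if $\delta_1\to0$ and $(\psi-\id)/\delta_1$ is bounded in each $C_b^j$ and tends to $U$ locally uniformly. The derivatives then converge as well.

\emph{The letter $b$.} Take $\ell=q^2$. By the law of large numbers and equicontinuity, $\ell^{-1}\sum_{i<\ell}V_{\xi_i}\to0$ locally uniformly in probability. By \eqref{eq:comp}, \eqref{eq:inv} and Markov's inequality, some realization has $\Phi_\ell\approx\id+q^2\eta\,b$ and $\cN(\ell,\Phi_\ell)\le Cq/\sqrt m$.

\emph{A noise letter $V-V'$.} Take neighborhoods of $V$ and $V'$ that shrink so slowly that their probabilities stay above $1/\log(1/\eta)$. By \eqref{eq:inv} with $\ell=1$, they contain fields $V_\xi$, $V_{\xi'}$ for which $\cN(1,F_\xi)^2$ and $\cN(1,F_{\xi'})^2$ are at most $C\log(1/\eta)/m$. As in \eqref{eq:comp},
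\[
(F_{\xi'}^{-1}\circ F_\xi)^q\approx\id+q\eta(V-V').
\]
By \eqref{eq:sub}, this word has $\cN\le Cq\sqrt{\log(1/\eta)/m}$.

\emph{Brackets.} For $\psi_i=\id+\delta_iU_i$ we have $\psi_2\circ\psi_1-\psi_1\circ\psi_2=\delta_1\delta_2Z$, where
\[
Z=\int_0^1\big[DU_2(\id+\tau\delta_1U_1)U_1-DU_1(\id+\tau\delta_2U_2)U_2\big]d\tau .
\]
With $G=(\psi_1\circ\psi_2)^{-1}$, it follows that
\begin{equation}\label{eq:comm}
G\circ\psi_2\circ\psi_1=\id+\delta_1\delta_2\int_0^1DG(\psi_1\circ\psi_2+\tau\delta_1\delta_2Z)\,Z\,d\tau .
\end{equation}
So the commutator is $\id+\delta_1\delta_2([U_1,U_2]+O(\delta_1+\delta_2))$, and its component in $\bbZ$ is zero. Nest commutators according to $\sW$. The resulting word has length $O(q^2)$ and is $\approx\id+\delta\sW$. By \eqref{eq:sub} it has $\cN\le C\eta^{a/2}\sqrt{\log(1/\eta)}$.

If $y\in\cG^\omega$, then $\nu$ has finite support. We can take $V_\xi=V$ and $V_{\xi'}=V'$, and by Chebyshev's inequality we can take the empirical frequencies in $\Phi_\ell$ within $O(1/q)$ of $\nu$. Formulas \eqref{eq:comp} and \eqref{eq:comm} hold on complex balls by Cauchy's estimates, and the radius shrinks only finitely many times. All relative errors are $O(1/q+q^2\eta)=O(\eta^a)$.
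\end{proof}

\begin{theorem}\label{thm:reg}
Every $y\in\cG$ has a neighborhood $O$ with the following property. For all $0<t_1<T$ and $\kappa,K,M>0$, and all small $\eta$,
\[
|S^ne_\theta(x)|\le|\theta|^{-M}\qquad\text{for }x\in O,\quad t_1\le n\eta\le T,\quad\eta^{-1/2-\kappa}\le|\theta|\le\eta^{-K}.
\]
If $y\in\cG^\omega$, there is $c>0$, independent of $t_1,T,\kappa,M$, such that $\eta^{-K}$ can be replaced by $\exp(\eta^{-c})$.
\end{theorem}
\begin{proof}
Take for $O$ a small closed ball in $\cG$, and suppose the bound fails along a sequence $\eta\to0$. Put $\lambda=|\theta|$ and $\delta=1/(\lambda\log(1/\eta))$. For a small $a$ chosen below, Lemma \ref{lmm:H} provides $H$.

It suffices to find $d$ words $(0,\id+\delta U_l)$ with $\cN=O(\eta^{a/12})$ such that, uniformly on $B(x,2\varrho_*)$, we have $\delta DU_l\to0$ and the $U_l$ tend to constant vectors forming a basis. Indeed, Taylor's formula on this ball, a change of variables and \eqref{eq:freq} then give
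\[
\delta\|U_l\cdot\nabla H\|_2\le C(\eta^{a/12}+\delta^2\lambda^2)\|H\|_2=o(\delta\lambda)\|H\|_2 .
\]
This contradicts the lower bound in \eqref{eq:freq}. Passing to a subsequence, assume that $x\to y'\in O$ and $\log\lambda/\log(1/\eta)\to s\in(1/2,\infty]$.

If $s<\infty$, Lemma \ref{lmm:alg}(i) at $y'$ and Lemma \ref{lmm:word} supply the words. It remains to treat $s=\infty$, $y\in\cG^\omega$, $\lambda\le\exp(\eta^{-c})$.

\emph{Step 1: linear combinations.} Let $s_0=d^2+3$. Cover $[s_0-1,2s_0+1]$ by finitely many compact intervals, each inside the ranges of a family of monomials given by Lemma \ref{lmm:alg}. This fixes $O$ and $a$. Let $U=\sum c_i\sW_i$ be a combination from one family, with bounded coefficients, and let $\delta'=\eta^{s'}$ with $s'$ in the corresponding interval. Omit the terms with $|c_i|<\eta^a$. Apply Lemma \ref{lmm:word} to the others with sizes $\delta'|c_i|$, invert when $c_i<0$, and multiply. We obtain a word
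\begin{equation}\label{eq:level0}
\id+\delta'(U+O(\eta^a)),\qquad\text{of length }O(\eta^{-1+2a}),\quad\cN=O(\eta^{a/3}),
\end{equation}
with the estimate valid on a fixed complex ball. We may prescribe either $U(x)$, or $U(x)=0$ and $DU(x)\in\mathfrak{sl}_d$.

\emph{Step 2: repeated commutators.} Let $\varrho_j=2^{-j}\eta^{a/8}$, and call $\hat z=(z-x)/\varrho_j$ the $j$th coordinate system. Consider the model fields
\[
e_i,\qquad E_{ik}=2^{-1/2}\hat z_ke_i,\qquad D_{ik}=\tfrac12(\hat z_ie_i-\hat z_ke_k),\qquad i\ne k .
\]
They satisfy
\[
[E_{ik},D_{ik}]=E_{ik},\qquad[E_{ki},E_{ik}]=D_{ik},\qquad[e_i,D_{ik}]=\tfrac12e_i .
\]
Passing from $j$ to $j+1$ preserves linear fields and doubles constant ones. Hence each model field of system $j+1$ is the bracket of two model fields of system $j$.

Choose $J$ with $\lambda^{-2^{-J}}\in[\eta^{2s_0},\eta^{s_0}]$. Then $J\to\infty$ and $2^J\le\eta^{-c}$. Define $\delta_j=\delta_0^{2^j}$ by requiring $\delta_J\varrho_J=\delta$, so that $\delta_0=\lambda^{-2^{-J}}\eta^{o(1)}$. We claim that for each $j\le J$ and each model field $E$ there is a word $(0,\psi)$ which, in system $j$, is holomorphic on the complex unit ball and satisfies there
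\begin{equation}\label{eq:SK}
|\psi-\id-\delta_jE|\le\kappa_j\delta_j,\qquad\kappa_j=CC_1^{\,j}\varrho_0 .
\end{equation}
Here $C_1$ depends only on $d$, and $c<a/8$ is chosen so small that $C_1^J\varrho_0\to0$.

For $j=0$, use \eqref{eq:level0} with $\delta'=\delta_0$ for the linear fields and $\delta'=\delta_0\varrho_0$ for the constant ones. For the induction step, take the commutator of the words for two model fields $E',E''$. By \eqref{eq:comm} and Cauchy's estimates, it is holomorphic on the ball of radius $1/2$ and equals $\id+\delta_j^2([E',E'']+O(\kappa_j+\delta_j))$ there. The local holomorphic inverse used here exists by the contraction principle, and agrees with the global inverse at real points. The ball of radius $1/2$ is the unit ball of system $j+1$, and $\delta_j\le\kappa_j$. This proves \eqref{eq:SK}.

At level $J$, the words for the $e_i$ equal $\id+\delta(e_i+o(1))$ in the original coordinates, on a complex ball of radius $\varrho_J\gg\varrho_*$. Their derivatives tend to the identity on $B(x,2\varrho_*)$ by Cauchy's estimate. Each is a product of $4^J\le\eta^{-a/4}$ words \eqref{eq:level0} and their inverses. The total length is less than $1/\eta$, so \eqref{eq:sub} gives $\cN=O(\eta^{a/12})$. These are the required words.
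\end{proof}

\subsection{The diffusion approximation}
Let $\bar x_t$ solve $\dot{\bar x}=b(\bar x)$, $\bar x_0=x$, and let $J_{s,t}$ be the linearized flow from time $s$ to time $t$. Differentiation gives
\begin{equation}\label{eq:transport}
\partial_s\big(J_{s,t}V(\bar x_s)\big)=J_{s,t}\ad_bV(\bar x_s).
\end{equation}
Define
\[
\Gamma_t=\int_0^t\bbE\big(J_{s,t}V_\xi(\bar x_s)\big)^{\otimes2}ds,\qquad\cK_t=\int_0^t\bbE\big(J_{s,t}V_\xi(\bar x_s)\big)^{\otimes3}ds .
\]
We write $\gamma_t$ for the Gaussian law $N(0,\Gamma_t)$, and also for its density when it has one. From now on
\[
t=n\eta,\qquad\e=\sqrt\eta,\qquad Y_n=(x_n-\bar x_t)/\e,\qquad\tilde Y_n=(X_t-\bar x_t)/\e .
\]
The initial point $x$ ranges over a compact set $D$, and $n$ over one of three horizons.
\begin{enumerate}[(T1)]
\item $n\eta\le T$.
\item $n\le\exp(\eta^{-1/3})$, provided all trajectories from $D$ converge to a zero $x^*$ of $b$ at which $Db+Db^T$ is negative definite.
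\item All $n$, provided in addition $(z-x^*)\cdot b(z)\le-c\min(|z-x^*|,|z-x^*|^2)$ for all $z$.
\end{enumerate}
All constants below are uniform in $\eta$, in $x\in D$ and in $n$ within the horizon. We need three lemmas, none of which uses the bracket condition. The first is proved in Appendix \ref{app:mom} and the third in Appendix \ref{app:exp}.

\begin{lemma}\label{lmm:mom}
We have $|J_{s,t}|\le Ce^{-c(t-s)}$, and all moments of $Y_n$ and $\tilde Y_n$ are bounded. For each $r_0>0$, the events $|x_n-\bar x_t|>r_0$ and $|X_t-\bar x_t|>r_0$ have probability $O(\exp(-\eta^{-1/3}))$. Under (T1) or (T2), the same bound holds for the probability that they occur at any time within the horizon.
\end{lemma}

\begin{lemma}\label{lmm:sde}
If $t\le T$ and $\Gamma_t\ge c_0I$ with $c_0>0$, then the law of $\tilde Y_n$ is a sum $\mu'+\mu''$ of positive measures with $|\widehat{\mu'}(\zeta)|\le C_M|\zeta|^{-M}$ and $\mu''(\bbR^d)\le C_M\eta^M$ for every $M$.
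\end{lemma}
\begin{proof}
Let $h_s=\sigma(\bar x_s)^TJ_{s,t}^T$. For $\beta\in\bbR^d$, $|\beta|\le1$, let $Y^\beta$ start at zero and solve
\[
dY=\Big[\frac{b(\bar x_s+\e Y)-b(\bar x_s)}{\e}+\e b_1(\bar x_s+\e Y)\Big]ds+\sigma(\bar x_s+\e Y)(dW+h_s\beta\,ds).
\]
Then $Y_t^0=\tilde Y_n$. The first derivatives of the coefficients in $(Y,\beta)$ are bounded, and the higher ones are $O(\e)$. Hence $Y^\beta$ is smooth in $\beta$ and its derivatives solve the differentiated equations \cite[Section 4.6]{Kun}. At $\e=0$ these equations give $\partial_\beta Y_t=\Gamma_t$. The Burkholder, Gr\"onwall and Sobolev inequalities now show that $\partial_\beta Y^\beta_t-\Gamma_t$ is $O(\e)$ in $L^p(\Omega;C^j(\{|\beta|\le1\}))$ for all $p,j$. In particular, the event $G=\{\sup_\beta|\partial_\beta Y^\beta_t-\Gamma_t|\le c_0/2\}$ has probability $1-O(\eta^M)$.

Let $\mathcal E_\beta=\exp(-\beta\cdot\int_0^th_s^TdW-\frac12\beta\cdot\Gamma_t\beta)$, and let $\chi$ be a smooth probability density supported in $\{|\beta|<1\}$. By the Cameron--Martin formula,
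\[
\bbE\psi(\tilde Y_n)=\bbE\int\psi(Y_t^\beta)\,\mathcal E_\beta\,\chi(\beta)\,d\beta .
\]
Define $\mu'$ and $\mu''$ by restricting the expectation to $G$ and $G^c$. On $G$, the phase $\beta\mapsto\zeta\cdot Y^\beta_t$ has gradient at least $c_0|\zeta|/2$, so integration by parts in $\beta$ bounds $\widehat{\mu'}$. The Cauchy--Schwarz inequality bounds the mass of $\mu''$.
\end{proof}

Let $\langle y\rangle=(1+|y|^2)^{1/2}$ and $|\psi|_{N,p}=\max_{1\le|\alpha|\le N}\sup_y\langle y\rangle^{-p}|\partial^\alpha\psi(y)|$.

\begin{lemma}\label{lmm:exp}
For each integer $R\ge1$ there are $N$ and differential operators $\cD_n,\tilde\cD_n$ of order at most $N$, with bounded constant coefficients and no term of order zero, such that for every $p\ge0$
\begin{equation}\label{eq:exp}
\bbE\psi(Y_n)=\gamma_t(\psi+\e\cD_n\psi)+O(\e^R|\psi|_{N,p}),
\end{equation}
and likewise for $\tilde Y_n$ and $\tilde\cD_n$. For $R=1$ one can take $N=3$ and $\cD_n=\tilde\cD_n=0$. Moreover, for a suitable $N$, the difference $\Delta_n(\psi)=\bbE\psi(Y_n)-\bbE\psi(\tilde Y_n)$ satisfies
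\begin{equation}\label{eq:Delta}
\Delta_n(\psi)=\tfrac\e6\,\cK_t:\gamma_t(\nabla^3\psi)+O(\e^2|\psi|_{N,p}),\qquad\Delta_n(\psi)=O(\e^3|\nabla\psi|)\ \text{ for affine }\psi .
\end{equation}
\end{lemma}

We can now state the main result. Let $[z]_r$ be the cube of the grid $r\bbZ^d$ that contains $z$. For $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, the space $C^s$ consists of the functions in $C_b^k$ with $\alpha$-H\"older $k$th derivatives.

\begin{theorem}\label{thm:main}
Fix a horizon, $t_0>0$ and an integer $K\ge1$. Suppose that each trajectory $\bar x$ from $D$ meets $\cG$ at some time in $[0,t_0)$. Under (T2) or (T3), suppose also that $x^*\in\cG$. Let
\[
r=\eta^K .
\]
If these hypotheses hold with $\cG^\omega$ in place of $\cG$, we may instead let
\[
r=\exp(-\eta^{-c}),
\]
with $c>0$ independent of $K$. Then the following hold uniformly for small $\eta$, $x\in D$ and $t=n\eta\ge t_0$ within the horizon.
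\begin{enumerate}[(i)]
\item (Every order) There is a polynomial $Q$, depending on $(\eta,n,x)$ but with bounded degree and coefficients, such that for every bounded Borel function $\varphi$
\[
\big|u^n(x)-\bbE_x[\varphi(X_t)\,\pi(\tilde Y_n)]\big|\le C\eta^K\|\varphi\|_\infty+2\,\bbE_x\osc_{B(X_t,r)}\varphi ,
\]
where $\pi$ is $1+\sqrt\eta\,Q$ truncated to $[0,2]$. In particular,
\begin{equation}\label{eq:borel}
|u^n(x)-u(x,t)|\le C\sqrt\eta\,\|\varphi\|_\infty+2\,\bbE_x\osc_{B(X_t,r)}\varphi .
\end{equation}
\item (Total variation) The laws of the rounded variables satisfy
\[
d_{\rm TV}\big([x_n]_r,[X_t]_r\big)=\frac{\sqrt\eta}{12}\,\|\cK_t:\nabla^3\gamma_t\|_{L^1}+O(\eta).
\]
\item (H\"older test functions) For $0<s\le3$,
\[
|u^n(x)-u(x,t)|\le C_s\,\eta^{(1+s)/2}\|\varphi\|_{C^s}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: high frequencies.} Suppose $p\cdot\Gamma_tp=0$. Then a.s.\ $p\cdot J_{s,t}V_\xi(\bar x_s)=0$ for all $s\le t$. Differentiating with \eqref{eq:transport} at a time when $\bar x_s\in\cG$, we get $p=0$. By compactness, $\Gamma_t\ge c_0I$ on $[t_0,T]$ for any fixed $T$. Under (T2) or (T3) and for $t\ge T$ large, the part of $\Gamma_t$ coming from $[t-1,t]$ is close to the corresponding matrix for the constant trajectory $x^*$, which is invertible. With Lemma \ref{lmm:mom}, we get $c_0I\le\Gamma_t\le CI$ throughout.

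Cover $D$ by finitely many compact sets, on each of which $\bar x_{t'}$ lies in the interior of one neighborhood $O$ from Theorem \ref{thm:reg} at one time $t'<t_0$. Apply the Markov property at step $\lfloor t'/\eta\rfloor$. For $t\ge T$, apply it instead at step $n-\lceil1/\eta\rceil$, with a neighborhood of $x^*$. By Lemma \ref{lmm:mom}, the chain is then in $O$ except with probability $O(\exp(-\eta^{-1/3}))$. Take $c$ smaller than $1/3$ and smaller than the finitely many exponents from Theorem \ref{thm:reg}. For all $\kappa,M>0$ we obtain
\begin{equation}\label{eq:high}
|\bbE e^{i\zeta\cdot Y_n}|\le C|\zeta|^{-M},\qquad\eta^{-\kappa}\le|\zeta|\le r^{-3}.
\end{equation}
The same conditioning at step $n-\lceil1/\eta\rceil$ extends Lemma \ref{lmm:sde} to the whole horizon.

\emph{Step 2: densities.} Apply Lemma \ref{lmm:exp} with $R=2(K+d+1)$. Integration by parts gives $\gamma_t(\psi+\e\cD_n\psi)=\int\psi\rho$ with $\rho=(1+\e Q_1)\gamma_t$. Similarly the diffusion gives $\tilde\rho=(1+\e Q_2)\gamma_t$. The polynomials $Q_i$ have bounded degree and coefficients, and $\int\rho=\int\tilde\rho=1$.

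Let $Z$ be an independent variable whose density is a Schwartz function with Fourier transform supported in the unit ball. Put $\kappa=1/(N+d)$. Use \eqref{eq:exp} with $\psi=e_\zeta$ for $|\zeta|\le\eta^{-\kappa}$, and \eqref{eq:high} with $M$ large for the other $\zeta$. This gives
\[
\int_{|\zeta|\le r^{-3}}\Big|\bbE e^{i\zeta\cdot Y_n}-\int e_\zeta\,\rho\Big|\,d\zeta\le C\eta^{K+d}.
\]
By Fourier inversion, the density of $Y_n+r^3Z$ differs by $O(\eta^{K+d})$, uniformly, from the convolution of $\rho$ with the law of $r^3Z$. This convolution is within $O(r^3)$ of $\rho$ in $L^1$. Integrate over $|y|\le1/\eta$ and use the moment bounds outside. The same argument, with no smoothing, applies to the part $\mu'$ of the law of $\tilde Y_n$. Hence, in total variation norm,
\begin{equation}\label{eq:key}
\|\mathrm{Law}(Y_n+r^3Z)-\rho\|+\|\mathrm{Law}(\tilde Y_n)-\tilde\rho\|\le C\eta^K .
\end{equation}

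The function $\rho-\tilde\rho+\frac\e6\cK_t:\nabla^3\gamma_t$ is $\gamma_t$ times a polynomial of bounded degree. By \eqref{eq:exp} and \eqref{eq:Delta}, its moments up to that degree are $O(\e^2)$. The Gram matrix of the monomials in $L^2(\gamma_t)$ has a bounded inverse, so
\begin{equation}\label{eq:diff}
\rho-\tilde\rho=-\tfrac\e6\,\cK_t:\nabla^3\gamma_t+\e^2Q_3\gamma_t ,
\end{equation}
where $Q_3$ has bounded degree and coefficients. Also by \eqref{eq:Delta}, the first moments of $\rho-\tilde\rho$ are $O(\e^3)$ and its second moments are $O(\e^2)$.

(i). Define $Q$ by $1+\e Q=(1+\e Q_1)\sum_{j<2K}(-\e Q_2)^j$. Then $(1+\e Q)\tilde\rho=(1-(\e Q_2)^{2K})\rho$ and $|1+\e Q-\pi|\le(\e Q)^{2K}$. Thus $\|\rho-\pi\tilde\rho\|_{L^1}\le C\eta^K$. By \eqref{eq:key}, the law of $x_n'=x_n+\e r^3Z$ is within $C\eta^K$ of the law of $X_t$ weighted by $\pi$. Outside the event $|Z|\ge1/r$, which has probability $O(r)$, we have $|\varphi(x_n)-\varphi(x_n')|\le\osc_{B(x_n',r)}\varphi$. Applying the comparison of laws to $\varphi$ and to its oscillation, and using $\pi\le2$, proves the first bound. The second follows from $\bbE|\pi(\tilde Y_n)-1|\le C\e$.

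(ii). The points $x_n$ and $x_n'$ lie in the same cube unless $|Z|\ge1/r$ or $x_n'$ is within $r^2$ of a face. By \eqref{eq:key} and $|\rho(y)|\le Ce^{-|y|^2/C}$, this has probability $O(r+\eta^K)$. So the distance is $\frac12\sum_A|\int_A(\rho-\tilde\rho)|+O(\eta)$, where $A$ runs over the cubes of a grid of mesh $r/\e\le\e$. Insert \eqref{eq:diff}. Replacing the leading term by its averages over cubes changes it by $O(\e\cdot r/\e)=O(\eta)$ in $L^1$.

(iii). Use $r=\eta^K$ with $K\min(s,1)\ge2$. By \eqref{eq:key},
\[
u^n(x)-u(x,t)=\int\varphi(\bar x_t+\e y)(\rho-\tilde\rho)(y)\,dy+O(\eta^2\|\varphi\|_{C^s}).
\]
Expand $\varphi$ at $\bar x_t$ to the largest degree less than $s$. The constant term contributes zero. The linear and quadratic terms, if present, contribute $O(\e^4)$. The remainder is $O(\e^s|y|^s)$ and contributes $O(\e^{1+s})$.
\end{proof}

\begin{remark}
The rates are sharp whenever $\cK_t\ne0$. For total variation this is (ii). For (iii), take $\varphi=\e^s\psi((\cdot-\bar x_t)/\e)$ with $\psi\in C_c^\infty$ and $\cK_t:\gamma_t(\nabla^3\psi)\ne0$, and use \eqref{eq:Delta}. For $\varphi\in C_b^3$, the Taylor argument can be applied directly to Lemma \ref{lmm:exp}, using $R=1$ for the remainder. This recovers the $O(\eta^2)$ bound of \cite{FLL} for smooth losses with no bracket condition.
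\end{remark}

\begin{remark}
If $\nu$ has $N$ atoms, then $x_n$ takes at most $N^n$ values. For $t_0\le t\le T$ and mesh $e^{-C/\eta}$ with $C$ large, \eqref{eq:key} shows that $X_t$ misses the corresponding cubes with probability tending to one. The distance in (ii) then tends to one. Thus the form $\exp(-\eta^{-c})$ is optimal apart from the value of $c\le1$. We do not determine the best $c$, nor whether the rank condition in $\cG^\omega$ is needed for this scale.
\end{remark}

\subsection{A specific example: two samples}
At a nondegenerate minimizer $x^*$ of $f$ with Hessian $A$, we have $\ad_b^jV_\xi(x^*)=A^jV_\xi(x^*)$. The vectors annihilating these for all $j\ge1$ form an $A$-invariant subspace. Therefore
\begin{equation}\label{eq:hautus}
x^*\in\cG\iff\text{no eigenvector of $A$ lies in }\ker\Sigma(x^*).
\end{equation}
This holds if $\Sigma(x^*)$ is invertible, but two samples are enough in any dimension. Let $\xi$ be a centered real variable with two values. Suppose that on a ball around the origin
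\[
f(z;\xi)=\tfrac12z\cdot Az+\xi\big(v\cdot z+\tfrac12z\cdot Bz\big),\qquad A=\operatorname{diag}(\lambda_i)>0,\quad B=B^T.
\]
The operator $\ad_b$ has eigenvalue $\lambda_i$ on $e_i$ and $\lambda_i-\lambda_k$ on $z_ke_i$. Assume that the numbers $\lambda_i$ and $\lambda_i-\lambda_k$ ($i\ne k$) are all distinct, and that all $v_i$ and $B_{ik}$ are nonzero. By a Vandermonde argument, the span of the $\ad_b^jV_\xi$, $j\ge1$, contains every $e_i$ and every $z_ke_i$ with $i\ne k$. For $d\ge2$ the whole open ball then lies in $\cG^\omega$, although $\Sigma$ has rank at most one.

For two analytic samples, the bracket condition is also necessary.

\begin{proposition}\label{prop:nec}
Consider SGD with two real analytic sample losses. Suppose that $\Gamma_t$ is invertible and $x\notin\cG$, and let $\eta=t/n$. Then there is $\theta$ such that $\varphi=e_{\theta/\eta}$ satisfies $\liminf_n|u^n(x)-u(x,t)|>0$. In particular, \eqref{eq:borel} fails already for $r=\eta^2$.
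\end{proposition}
\begin{proof}
Write $V_\xi=\xi V$, where $\xi\in\{\xi',\xi''\}$ has mean zero and variance one. By \eqref{eq:transport} and analyticity, there is $p\neq0$ such that, with $p_s=(J_{0,s}^{-1})^Tp$, the function $p_s\cdot V(\bar x_s)$ is a constant $c_1$. It is nonzero because $p_t\cdot\Gamma_tp_t=tc_1^2$. Scale $p$ so that $c_1(\xi'-\xi'')=2\pi$, and take $\theta=p_t$.

Expand the increments of $p_{k\eta}\cdot Y_k$, using $\dot p_s=-Db(\bar x_s)^Tp_s$. With the coefficients evaluated at $\bar x_{k\eta}$, this gives
\[
\frac{\theta\cdot(x_n-\bar x_t)}{\eta}=c_1\sum_{k<n}\xi_k+\sum_{k<n}p_{k\eta}\cdot\Big(\e\,\xi_kDV\,Y_k+\frac\eta2\big(D^2b(Y_k,Y_k)-Db\,b\big)\Big)+O_{L^1}(\e).
\]
Indeed, the omitted terms are martingale differences of size $O(\eta\langle Y_k\rangle^2)$ and terms of size $O(\e^3\langle Y_k\rangle^3)$. The first sum is deterministic modulo $2\pi$. By Donsker's theorem, the processes $(\e\sum_{j<k}\xi_j,Y_k)$ converge jointly to $(W_s,\int_0^sJ_{s',s}V(\bar x_{s'})\,dW_{s'})$. The integrator is a martingale with bounded quadratic variation, so the second sum converges in law to the corresponding stochastic integral \cite[Theorem 2.2]{KP}.

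The limit is a constant plus an element $\sum\alpha_j(G_j^2-1)$ of the second Wiener chaos, with independent standard Gaussians $G_j$ and $\sum\alpha_j^2<\infty$. Hence $|u^n(x)|\to\prod(1+4\alpha_j^2)^{-1/4}>0$. On the other hand, $u(x,t)\to0$ by Lemma \ref{lmm:sde}.
\end{proof}

\section{The online PCA semigroup on rough test functions}\label{sec:pca}
Oja's iteration \cite{Oja} on $\bbS^{d-1}$ is
\[
w^{n+1}=\frac{w^n+\eta\xi_n\xi_n^Tw^n}{|w^n+\eta\xi_n\xi_n^Tw^n|},\qquad\xi_n\sim\nu\ \text{ i.i.d.}
\]

\begin{assumption}\label{ass:pca}
The vector $\xi$ is bounded. The largest eigenvalue $\lambda_1$ of $\Lambda=\bbE\xi\xi^T$ is simple, with unit eigenvector $e$. For every eigenvector $v\perp e$ of $\Lambda$, we have $\bbP((e\cdot\xi)(v\cdot\xi)\ne0)>0$.
\end{assumption}

\subsection{The semi-group and its brackets}
On the hemisphere $w\cdot e>0$ we use the chart $y=w/(w\cdot e)-e\in e^\perp$. With $\hat y=e+y$, one step becomes
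\begin{equation}\label{eq:chart}
y\mapsto y+\frac{\eta\,g(y;\xi)}{1+\eta(e\cdot\xi)(\xi\cdot\hat y)},\qquad g(y;\xi)=(\xi\cdot\hat y)\big(\xi-(e\cdot\xi)\hat y\big).
\end{equation}
Thus $b(y)=(\Lambda-\lambda_1)y$, which is symmetric and negative definite on $e^\perp$.

\begin{proposition}\label{prop:pca}
Under Assumption \ref{ass:pca}, $\cG=e^\perp$. If moreover $d\ge3$, $\nu$ has finite support and the matrices $\xi\xi^T$ span all symmetric matrices, then $\cG^\omega=e^\perp$.
\end{proposition}
\begin{proof}
For $v\perp e$ we have $v\cdot V_\xi(0)=(e\cdot\xi)(v\cdot\xi)$. The argument for \eqref{eq:hautus} gives $0\in\cG$. Suppose $y\notin\cG$. By \eqref{eq:transport} and analyticity, there is $p\ne0$ such that a.s.\ $p\cdot J_{0,s}^{-1}V_\xi(\bar y_s)$ is constant in $s$. Then the whole trajectory avoids $\cG$. This is impossible, since $\cG$ is open and $\bar y_s\to0$.

Under the extra hypothesis, the span of the fields $g(\cdot;\xi)$, viewed on the sphere, contains $w\mapsto Mw-(w\cdot Mw)w$ for every symmetric $M$. If $Mw_0=0$, this field vanishes at $w_0$ and has linear part $M|_{w_0^\perp}$. Symmetric matrices generate $\mathfrak{gl}_{d-1}$, and a change of chart only conjugates linear parts.
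\end{proof}

\subsection{The diffusion approximation}
Expand the transition operator as $S=I+\eta A_1+\eta^2A_2+O(\eta^3)$ on smooth functions. Matching $e^{\eta L_S}$ with $S$ to second order gives the generator
\[
L_S=A_1+\eta\big(A_2-\tfrac12A_1^2\big).
\]
In any chart, $A_1=b\cdot\nabla$ and $A_2=\bbE g_1(\cdot,0;\xi)\cdot\nabla+\frac12\bbE gg^T:\nabla^2$, so $L_S$ takes the form \eqref{eq:L}. Let $X$ be the diffusion on $\bbS^{d-1}$ with this generator.

\begin{theorem}
Suppose Assumption \ref{ass:pca} holds. Let $D$ be a compact subset of the open hemisphere, and let $t_0>0$. Then conclusions (i)--(iii) of Theorem \ref{thm:main} hold for $w^n$ and $X_{n\eta}$ with $r=\eta^K$, uniformly for $w^0\in D$ and $t_0/\eta\le n\le\exp(\eta^{-1/3})$. Under the extra hypothesis of Proposition \ref{prop:pca}, they hold with $r=\exp(-\eta^{-c})$.
\end{theorem}
Here oscillations and H\"older norms are taken on the sphere, while the grid and the weight are defined in the chart. The complement of the hemisphere counts as one cell and has weight one.
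\begin{proof}
The flow of $b$ keeps $D$ inside a ball of the chart. Multiply the increment in \eqref{eq:chart} by a compactly supported cutoff equal to one on a larger ball. The modified chain satisfies Assumption \ref{ass:smooth} and (T2), so Theorem \ref{thm:main} applies to it by Proposition \ref{prop:pca}. The modified chain and diffusion agree with the original ones until they leave the larger ball. By Lemma \ref{lmm:mom}, this happens within the horizon with probability $O(\exp(-\eta^{-1/3}))$. Finally, the inverse chart is $1$-Lipschitz and has bounded derivatives of all orders. Hence oscillations and H\"older norms in the chart are controlled by those on the sphere.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lmm:mom}}\label{app:mom}
Put $B_t(y)=(b(\bar x_t+\e y)-b(\bar x_t))/\e$, so that $|B_t(y)|\le C|y|$. The increments of $Y_k$ are $O(\e)$, with conditional mean $\eta B_{k\eta}(Y_k)+O(\eta\e)$. The rescaled diffusion has drift $B_t+O(\e)$ and bounded diffusion coefficient. On a bounded time interval, Gr\"onwall's inequality and the exponential martingale inequality give uniform Gaussian tails for the suprema of both processes. This settles (T1).

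Under (T2), the convergence $\bar x_t\to x^*$ is uniform on $D$, which gives the bound on $J_{s,t}$. For small $r_0$ there is $T_1$ such that $y\cdot B_t(y)\le-c|y|^2$ when $t\ge T_1$ and $|\e y|\le r_0$. Under (T3), after increasing $T_1$, we also have $y\cdot B_t(y)\le-c|y|$ for $|\e y|\ge r_0$.

Let $U(y)=e^{\alpha\langle y\rangle}$. Then $\nabla U=\alpha Uy/\langle y\rangle$ and $|\nabla^2U|\le C(\alpha^2+\alpha/\langle y\rangle)U$. For small fixed $\alpha$, Taylor's formula gives, in the regions just described,
\[
\bbE[U(Y_{k+1})\mid Y_k=y]\le(1-c\eta)U(y)+C\eta .
\]
Similarly, the generator of the rescaled diffusion maps $U$ to at most $C-cU$. Under (T3), $\bbE U(Y_k)$ is therefore bounded for all $k$, and the claims follow.

Under (T2), let $\tau$ be the first step after $T_1/\eta$ with $|\e Y_\tau|>r_0$. Then $\bbE[U(Y_k);\tau>k]\le C$ and $\bbE U(Y_{k\wedge\tau})\le C(1+k\eta)$. Hence $\bbP(\tau\le k)\le C(1+k\eta)e^{-\alpha r_0/\e}$. On the event $\tau\le k$, use the Cauchy--Schwarz inequality and the crude bound $\|Y_k\|_{L^{2p}}\le C_pk$. Since $k\le\exp(\eta^{-1/3})$, this event contributes $o(1)$ to every moment. The diffusion is treated in the same way, with its continuous exit time. \qed

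\section{Proof of Lemma \ref{lmm:exp}}\label{app:exp}
Let $t_k=k\eta$, and let $\Pi_k,\tilde\Pi_k$ be the one-step transition operators of $Y_k,\tilde Y_k$. Define $P_{k,n}\psi(y)=\bbE\psi(J_{t_k,t_n}y+G_{k,n})$, where $G_{k,n}$ is centered Gaussian with covariance $\int_{t_k}^{t_n}J_{s,t_n}\Sigma(\bar x_s)J_{s,t_n}^T\,ds$. Then $P_{k,n}=P_{k,k+1}P_{k+1,n}$ and $P_{0,n}\psi(0)=\gamma_t(\psi)$.

\emph{Step 1: one step.} Start from $y$ at step $k$, and put $\bar x=\bar x_{t_k}$ and $z=\bar x+\e y$. The increments of the two rescaled processes are $\e I(z)$ and $\e\tilde I(z)$, where
\[
I(z)=\frac{F_\xi(z)-z-(\bar x_{t_{k+1}}-\bar x)}{\eta},\qquad\tilde I(z)=\frac{X^z_\eta-z-(\bar x_{t_{k+1}}-\bar x)}{\eta}.
\]
These variables and their $z$-derivatives are bounded in every $L^p$. So the moments $\mu_\alpha(z)=\bbE I^\alpha$ and $\tilde\mu_\alpha(z)=\bbE\tilde I^\alpha$ are bounded in every $C_b^j$. Up to errors that are $O(\eta)$ in $L^p$, together with their $z$-derivatives,
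\[
I=b(z)-b(\bar x)+V_\xi(z),\qquad\tilde I=b(z)-b(\bar x)+\sigma(z)W_\eta/\e .
\]

Expand $\psi$ at $y$, and the moments at $\bar x$, to degree $R+1$. The increment of $P_{k,k+1}$ is Gaussian with mean $(\eta Db(\bar x)+O(\eta^2))y$ and covariance $\eta\Sigma(\bar x)+O(\eta^2)$. All three expansions therefore begin with
\[
\psi+\eta\big(Db(\bar x)y\cdot\nabla+\tfrac12\Sigma(\bar x):\nabla^2\big)\psi ,
\]
and all their other coefficients are $O(\e^3)$. Thus
\begin{equation}\label{eq:one}
(\Pi_k-P_{k,k+1})\psi=\e^3\cL_k\psi+O\big(\e^{R+2}|\psi|_{R+2,p}\langle y\rangle^{p+R+2}\big),
\end{equation}
and likewise for $\tilde\Pi_k$. Here $\cL_k=\sum_{1\le|\alpha|\le R+1}c_\alpha(y)\partial^\alpha$, and the $c_\alpha$ are polynomials of degree at most $R+1$ with bounded coefficients. For $|\alpha|=1$, the terms of $c_\alpha$ of degree $j\ge3$ carry a factor $\e^{j-2}$.

By Dynkin's formula, $\bbE X^z_\eta-z=\eta b+\eta^2(b_1+\frac12Db\,b)+O(\eta^3)$. The choice of $b_1$ thus gives $\mu_\alpha-\tilde\mu_\alpha=O(\eta^2)$ for $|\alpha|=1$. The difference is $O(\eta)$ for $|\alpha|=2$, and $\bbE V_\xi(z)^\alpha+O(\eta)$ for $|\alpha|=3$. Hence
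\begin{equation}\label{eq:two}
(\Pi_k-\tilde\Pi_k)\psi=\tfrac{\e^3}6\,\bbE V_\xi(\bar x)^{\otimes3}:\nabla^3\psi+O\big(\e^4|\psi|_{4,p}\langle y\rangle^{p+1}\big),
\end{equation}
and the left side is $O(\e^5|\nabla\psi|)$ for affine $\psi$.

\emph{Step 2: proof of \eqref{eq:exp}.} Let $\psi_k=P_{k+1,n}\psi$. Telescoping gives
\begin{equation}\label{eq:duh}
\bbE\psi(Y_n)-\gamma_t(\psi)=\sum_{k<n}\bbE\big[(\Pi_k-P_{k,k+1})\psi_k(Y_k)\big].
\end{equation}
Each derivative of $\psi_k$ brings a factor $J_{t_{k+1},t}$. So $|\psi_k|_{N,p}\le Ce^{-c(t-t_k)}|\psi|_{N,p}$, and summation over $k$ costs only a factor $C\e^{-2}$. With \eqref{eq:one} and Lemma \ref{lmm:mom}, this proves the case $R=1$.

Assume \eqref{eq:exp} for $R$. Use \eqref{eq:one} with $R+1$ in \eqref{eq:duh}, and apply the induction hypothesis to $\cL_k\psi_k$. For a larger $N$, we find
\[
\bbE\psi(Y_n)=\gamma_t(\psi)+\e^3\sum_{k<n}\gamma_{t_k}\big((1+\e\cD_k)\cL_k\psi_k\big)+O(\e^{R+1}|\psi|_{N,p}).
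\]
The identity $\gamma_{t_k}(y_ih)=\sum_j(\Gamma_{t_k})_{ij}\gamma_{t_k}(\partial_jh)$ removes the polynomial coefficients. It leaves a bounded combination of terms $\gamma_{t_k}(\partial^\alpha\psi_k)$ with $|\alpha|\ge1$. Each of these is $J_{t_{k+1},t}^{\otimes|\alpha|}$ contracted with the mean of $\nabla^{|\alpha|}\psi$ under the centered Gaussian law of covariance
\[
\Gamma'=\Gamma_t-J_{t_{k+1},t}(\Gamma_{t_{k+1}}-\Gamma_{t_k})J_{t_{k+1},t}^T=\Gamma_t+O(\eta).
\]
Apply Taylor's formula along the segment from $\Gamma_t$ to $\Gamma'$. Each derivative along it inserts the operator $\frac12(\Gamma'-\Gamma_t):\nabla^2$. This expresses the term, to any order in $\eta$, through quantities $\gamma_t(\partial^\beta\psi)$ with $|\beta|\ge1$ and coefficients $O(e^{-c(t-t_k)})$. No covariance has been inverted. Summing over $k$ proves \eqref{eq:exp} for $R+1$. The proof for $\tilde Y_n$ is the same.

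\emph{Step 3: proof of \eqref{eq:Delta}.} Subtract the two versions of \eqref{eq:duh} and use \eqref{eq:one} with $R=3$:
\[
\Delta_n(\psi)=\e^3\sum_{k<n}\Delta_k(\cL_k\psi_k)+\sum_{k<n}\bbE\big[(\Pi_k-\tilde\Pi_k)\psi_k(\tilde Y_k)\big]+O(\e^3|\psi|_{5,p}).
\]
By the case $R=1$, $\Delta_k=O(\e)$, so the first term is $O(\e^2|\psi|_{N,p})$. In the second term use \eqref{eq:two}. By Step 2, $\bbE\nabla^3\psi_k(\tilde Y_k)$ equals $\gamma_t(\nabla^3\psi)$ contracted with $J_{t_{k+1},t}^{\otimes3}$, up to $O(\e e^{-c(t-t_k)}|\psi|_{N,p})$. What remains is a Riemann sum for $\frac\e6\cK_t:\gamma_t(\nabla^3\psi)$. This proves the first formula, which in particular gives $\Delta_k=O(\e^2)$ on quadratic polynomials.

If $\psi$ is affine, so is $\psi_k$, and the second term is $O(\e^3|\nabla\psi|)$. Moreover, $\cL_k\psi_k$ is a quadratic polynomial plus $\e$ times a polynomial, with coefficients $O(e^{-c(t-t_k)}|\nabla\psi|)$. The first term is then also $O(\e^3|\nabla\psi|)$. \qed

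\end{document}
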